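\documentclass[12pt,oneside]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\numberwithin{equation}{section}

\newcommand{\E}{\hat{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Open-Loop Max--Min Optimization of Backward Stochastic Differential Equations Driven by G-Brownian Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}:
We study a recursive control problem under a non-degenerate $G$-expectation in which a maximizer announces an open-loop control and a minimizer answers with another one. The coefficients are Lipschitz and the control sets are compact. If $G$ is nonlinear, or if one control set is a point, the max--min value satisfies the dynamic programming principle and is the unique viscosity solution of polynomial growth of an Isaacs equation. Neither player uses strategies. The known theorems for maximization and for minimization are the two one-point cases, and in every remaining case the conclusion fails for some data. For nonlinear $G$ we also construct a maximizing sequence which does not depend on the coefficients or on the initial state, and which observes only one scalar projection of the noise. Finally, let $\tilde G$ be positively homogeneous and dominated by $G$, and let the generators be independent of $z$. Then all such games under $\tilde G$-expectation that satisfy Isaacs' condition have an open-loop value if and only if $\tilde G(S)+\tilde G(-S)$ takes both signs.
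\\\textbf{Keywords}:\ \ G-expectation, Backward SDEs, Open-loop controls, Dynamic programming, Isaacs equation.

\section{Introduction}
Backward stochastic differential equations (BSDEs) \cite{PP} describe recursive utilities \cite{DE}. Peng \cite{P92} showed that a control problem whose payoff solves a BSDE obeys a dynamic programming principle (DPP), and that its value function is a viscosity solution of a Hamilton--Jacobi--Bellman equation.

When the volatility is uncertain, the Wiener measure is replaced by Peng's $G$-expectation \cite{Peng,DHP}. BSDEs driven by $G$-Brownian motion were solved by Hu, Ji, Peng and Song \cite{HJPS1,HJPS2}. On this basis Zheng, Bi and Zhang \cite{ZBZ} and Hu, Ji and Yang \cite{HJY} obtained the DPP and the viscosity property for the supremum of the payoff over all controls. Hu and Ji \cite{HJ} proved the corresponding theorem for the infimum. Later papers treat an infinite horizon \cite{HW}, nonlinear expectations dominated by a $G$-expectation \cite{HJL}, certain degenerate $G$ \cite{Li}, and monotone generators \cite{Tang}. In each of them there is one controller.

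With two opposed controllers the classical theory changes the formulation. One player is given a nonanticipative strategy \cite{FS,BL}, or both use feedback controls in a weak formulation \cite{PZ}. Open-loop controls, that is, processes adapted to the noise, are avoided because the player who commits first cannot react to the opponent. An example of Buckdahn, reported in \cite{PZ}, shows that the two open-loop values can differ even under Isaacs' condition. One would therefore expect the theorems of \cite{ZBZ,HJY,HJ} to stop at one controller.

In this paper we show that they do not. We keep the non-degenerate $G$, the compact control sets, the Lipschitz data and the open-loop controls of these papers, and consider
\[
u(t,x)=\sup_{v(\cdot)}\ \inf_{w(\cdot)}\ Y_t^{t,x;v,w}.
\]
The results are the following.
\begin{itemize}
\item If $G$ is nonlinear, or if one control set is a point, then $u$ satisfies the DPP and is the unique viscosity solution of polynomial growth of an Isaacs equation (Theorems \ref{dpp} and \ref{visc}). No convexity and no Isaacs condition are needed. The theorems of \cite{ZBZ,HJY} and of \cite{HJ} are the two one-point cases.
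\item This condition is necessary for the conclusion to hold for all data. If neither set is a point, the analogous statement for $\inf_w\sup_v$ fails for every $G$ (Theorem \ref{sharp}).
\item For nonlinear $G$ and a given initial time, one sequence of controls is maximizing for all coefficients and all initial states (Theorem \ref{univ}). We also determine which linear observations of the noise preserve the DPP (Theorem \ref{obs}). Both statements strengthen \cite{ZBZ} already for one controller.
\item In the setting of \cite{HJL}, where the generators do not depend on $z$, we find all positively homogeneous $\tilde G$ for which Isaacs' condition guarantees an open-loop value (Theorem \ref{game}).
\end{itemize}

The reason is that a nonlinear $G$-expectation is a supremum over laws which can be told apart in an arbitrarily short time. Suppose that the maximizer chooses among finitely many continuations by reading the realized variance on a short interval. The supremum in the $G$-expectation then selects the continuation that suits the current state, although the control never observes the state. It is essential that this supremum is on the side of the player who commits first.

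The device is related to control randomization \cite{KP}, where the control is replaced by an exogenous process whose law is optimized, and to the ambiguous randomization of Riedel and Sass \cite{RS} in static games. We use Peng's backward semigroups as in \cite{BL,ZBZ}, and we take from \cite{HJ} the method of pasting controls along partitions with quasi-continuous indicators. The new step is in Lemmas \ref{signal} and \ref{key}.

Section 2 collects the tools. Section 3 proves the DPP and constructs the maximizing sequence, and Section 4 derives the Isaacs equation. Section 5 contains the necessity results, and Section 6 treats $\tilde G$-expectations.

\section{Preliminaries}

\subsection{G-expectation and Simple Processes}
We refer to \cite{Peng,DHP} for the facts in this paragraph and the next. Let $B$ be the canonical process on $\Omega=C_0([0,T];\R^d)$, and let $\mathbb S_d$ be the space of symmetric $d\times d$ matrices. Throughout,
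\[
G(S)=\frac12\max_{\gamma\in\Gamma}\tr(\gamma S),\qquad S\in\mathbb S_d,
\]
where $\Gamma\subset\mathbb S_d$ is compact and convex, and $\gamma\ge\underline\sigma^2I$ on $\Gamma$ for some $\underline\sigma>0$. The function $G$ is linear exactly when $\Gamma$ is a point. Otherwise there is $e\in\R^d$ such that $\langle\gamma e,e\rangle$ is not constant on $\Gamma$. We call such a vector an \emph{uncertain direction}. The $G$-expectation and its conditional versions are $\E$ and $\E_t$. One has $\E=\sup_{P\in\mathcal P}E_P$, where under each $P\in\mathcal P$ the process $B$ is a martingale with $d\langle B\rangle_t/dt\in\Gamma$. Relations between random variables hold quasi-surely (q.s.).

Put $\|\xi\|_p=\E[|\xi|^p]^{1/p}$ and $\|\xi\|=\|\xi\|_2$. Let $L_G^p(\Omega_s^t)$ be the closure under $\|\cdot\|_p$ of the bounded Lipschitz functions of finitely many increments of $B$ in $[t,s]$. We write $\LL_s^t=\bigcap_{p\ge1}L_G^p(\Omega_s^t)$, also for vectors. Thus $\LL_t^t$ consists of constants. Let $M_G^{2,t}$ be the closure of the step processes $\sum_i\xi_i1_{[t_i,t_{i+1})}$ on $[t,T]$, with $\xi_i\in\LL^t_{t_i}$, under $\|\eta\|_M=\E[\int_t^T|\eta_r|^2dr]^{1/2}$. For $t=0$ this is the usual space $M_G^2$. For $\xi_j\in\LL_r^0$ and $\eta_j\in\LL_s^r$, independence of the increments gives
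\begin{equation}\label{indep}
\E_r\Big[\sum_{j=1}^N\xi_j\eta_j\Big]=\E\Big[\sum_{j=1}^Ny_j\eta_j\Big]\Big|_{y=\xi}.
\end{equation}
For $\zeta,\eta\in M_G^2$ with values in $\R^d$ and $\mathbb S_d$,
\begin{equation}\label{mart}
\E_r\Big[\int_r^s\zeta_\tau dB_\tau+\int_r^s\tr(\eta_\tau d\langle B\rangle_\tau)-\int_r^s2G(\eta_\tau)d\tau\Big]=0.
\end{equation}

Indicators of Borel sets need not belong to $L^1_G$. Non-degeneracy provides enough of them that do.

\begin{lemma}\label{ind}(\cite{HWZ}; see also \cite[Theorem 8]{HJ})
For $e\neq0$, $r<s$ and $c<c'$, the indicator of $\{c\le\langle e,B_s-B_r\rangle<c'\}$ belongs to $\LL_s^r$.
\end{lemma}

\begin{definition}
A $[t,s]$-partition is a finite partition $(A_j)$ of $\Omega$ with $1_{A_j}\in\LL_s^t$. An element of $\LL_s^t$ is simple if it takes finitely many values. A step process is simple if all its $\xi_i$ are simple. A process $\eta\in M_G^{2,t}$ with values in a set $K$ splits at $s$ if $\eta=\sum_j1_{A_j}\eta^j$ on $[s,T]$ for a $[t,s]$-partition $(A_j)$ and $K$-valued processes $\eta^j\in M_G^{2,s}$.
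\end{definition}

Every function on a finite set has a Lipschitz extension. Hence every function of a simple variable is simple, and the level sets of a simple element of $\LL^t_s$ form a $[t,s]$-partition. The next lemma is a version of \cite[Lemmas 13 and 14]{HJ}.

\begin{lemma}\label{dense}
Let $t\le s\le T$ and let $K$ be a closed subset of a Euclidean space.

$\rm(i)$ Simple variables are dense in $\LL_s^t$ for $\|\cdot\|$.

$\rm(ii)$ Every $K$-valued $\eta\in M_G^{2,t}$ is a limit of $K$-valued simple processes that split at $s$. If $\eta$ is a step process on a grid containing $s$, the approximants and their pieces $\eta^j$ can be taken on the same grid.
\end{lemma}
\begin{proof}
Write a bounded Lipschitz cylinder function in terms of consecutive increments along a grid containing $s$. Approximate it uniformly on a large cube by a function which is constant on small half-open boxes and vanishes off the cube. By Markov's inequality this is an approximation in $\|\cdot\|$, and by Lemma \ref{ind} the approximant is simple. This proves (i).

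For (ii), apply this construction to the coefficients of a step process close to $\eta$, or of $\eta$ itself if it is a step process. Each box is the product of a box in the increments before $s$ and a box in the increments after $s$. So the resulting process splits at $s$. Finally compose with a nearest point map $\pi_K$ onto $K$. This preserves simplicity and splitting, and $|\pi_K(y)-a|\le2|y-a|$ for $a\in K$.
\end{proof}

\subsection{Backward Stochastic Differential Equations Driven by G-Brownian Motion}
Consider on $[t,s]$ the $G$-BSDE
\begin{align}\label{bsde}
Y_r=\xi&+\int_r^sf(\tau,Y_\tau,Z_\tau)d\tau+\int_r^s\tr\big(g(\tau,Y_\tau,Z_\tau)d\langle B\rangle_\tau\big)\nonumber\\
&-\int_r^sZ_\tau dB_\tau-(K_s-K_r),
\end{align}
where $K$ is a decreasing $G$-martingale with $K_t=0$. We suppose that $\xi\in\LL_s^0$, that $g$ is $\mathbb S_d$-valued, that $f(\cdot,y,z)$ and $g(\cdot,y,z)$ lie in every $M_G^p$, and that $f,g$ are uniformly Lipschitz in $(y,z)$.

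\begin{theorem}\label{known}(\cite{HJPS1,HJPS2})
Equation \eqref{bsde} has a unique solution, $Y_r\in\LL_r^0$, and $Y_r$ is nondecreasing in $\xi$. Moreover,
\begin{equation}\label{cond}
Y_r=\E_r\Big[\xi+\int_r^sf(\tau,Y_\tau,Z_\tau)d\tau+\int_r^s\tr\big(g(\tau,Y_\tau,Z_\tau)d\langle B\rangle_\tau\big)\Big].
\end{equation}
Let $(Y',Z',K')$ correspond to other data $(\xi',f',g')$. Put $\Delta_\tau=(|f-f'|+|g-g'|)(\tau,Y'_\tau,Z'_\tau)$ and $\ell_\tau=(|f|+|g|)(\tau,0,0)$. Then
\begin{align}
|Y_r-Y_r'|^2&\le C\,\E_r\Big[|\xi-\xi'|^2+\Big(\int_r^s\Delta_\tau d\tau\Big)^2\Big],\label{stab}\\
\E\Big[\int_t^s(|Y_\tau|^2+|Z_\tau|^2)d\tau\Big]&\le C\Big(\|\xi\|_4^2+\Big\|\int_t^s\ell_\tau^2d\tau\Big\|\Big),\label{apriori}
\end{align}
where $C$ depends only on $T$, $G$ and the Lipschitz constant.
\end{theorem}

For the form \eqref{stab} of the stability estimate see \cite[Theorem 7]{HJ} and the proof of \cite[Proposition 3.2]{HJL2}. The bound \eqref{apriori} combines the a priori estimates of \cite{HJPS1} with the Doob inequality $\E[\sup_r\E_r[\zeta^2]]\le C\|\zeta\|_4^2$; see \cite{Song} and \cite[Theorem 2.3]{HJL2}.

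\section{A DPP for Open-Loop Max--Min Problems under G-Expectation}
Let $V$ and $W$ be nonempty compact subsets of Euclidean spaces. Let $\U^t$ and $\W^t$ be the sets of $V$-valued and $W$-valued processes in $M_G^{2,t}$. Put $\U=\U^0$ and $\W=\W^0$. Extending by a constant before $t$, we regard $\U^t,\W^t$ as subsets of $\U,\W$. For $v\in\U$, $w\in\W$ and $\xi\in\LL_t^0$, the state $X=X^{t,\xi;v,w}$ in $\R^n$ solves
\begin{align}\label{sde}
dX_s={}&b(s,X_s,v_s,w_s)ds+\sum_{i,j=1}^dh_{ij}(s,X_s,v_s,w_s)d\langle B^i,B^j\rangle_s\nonumber\\
&+\sigma(s,X_s,v_s,w_s)dB_s,\qquad X_t=\xi.
\end{align}
The payoff is given by functions $\Phi(x)$, $f(s,x,y,z,v,w)$ and $g(s,x,y,z,v,w)$. By \emph{data} we mean deterministic $(b,h,\sigma,f,g,\Phi)$, in any dimension $n$, such that:

$\rm(H1)$ $h_{ij}=h_{ji}$, $g$ is $\mathbb S_d$-valued, and all coefficients are continuous in $s$;

$\rm(H2)$ all coefficients are Lipschitz in the other variables, uniformly in $s$.

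\noindent These are the assumptions of \cite{ZBZ}, without boundedness of $\Phi,f,g$. They are in force from now on. The following condition is assumed only where stated:

$\rm(H3)$ $G$ is nonlinear, or one of the sets $V,W$ is a single point.

For $t\le r\le s$ and $\eta\in\LL_s^0$, the backward semigroup $\GG_{r,s}^{t,\xi;v,w}[\eta]$ is the value $Y_r$ of \eqref{bsde} with terminal value $\eta$ and generators $(f,g)(\tau,X_\tau,y,z,v_\tau,w_\tau)$. We omit the superscripts when they are clear. By Theorem \ref{known}, $\GG_{r,s}$ is monotone and
\begin{equation}\label{flow}
\GG_{t,s}[\eta]=\GG_{t,r}[\GG_{r,s}[\eta]],\qquad\|\GG_{r,s}[\eta]-\GG_{r,s}[\eta']\|\le C\|\eta-\eta'\|.
\end{equation}
For a Lipschitz function $\psi$ on $\R^n$ put $|\psi|_1=|\psi(0)|+\mathrm{Lip}(\psi)$ and
\[
J_{t,s}(\xi;v,w;\psi)=\GG^{t,\xi;v,w}_{t,s}[\psi(X_s)],\qquad Y_t^{t,x;v,w}=J_{t,T}(x;v,w;\Phi).
\]
Uniqueness gives $\GG_{r,s}[\psi(X_s)]=J_{r,s}(X_r;v,w;\psi)$. Constants $C$ may depend on $T,G,V,W$, the data and an upper bound for $|\psi|_1$, but never on the controls.

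\begin{proposition}\label{est}
$\rm(i)$ Write $J=J_{t,s}(\xi;v,w;\psi)$ and $J'=J_{t,s}(\xi';v',w';\psi)$. Then
\begin{equation}\label{lip}
|J-J'|^2\le C\Big(|\xi-\xi'|^2+\E_t\Big[\int_t^s(|v_r-v_r'|^2+|w_r-w_r'|^2)dr\Big]\Big).
\end{equation}

$\rm(ii)$ Let $\xi=x\in\R^n$, $v\in\U^t$, $w\in\W^t$ and $\eta\in\LL_s^t$. Then $X_s\in\LL_s^t$, the variable $\GG_{t,s}[\eta]$ is constant, and $|J|\le C(1+|x|)$. For $t\le r\le s$,
\begin{gather}
\|X_s-X_r\|_p\le C_p(1+|x|)\sqrt{s-r},\label{incr}\\
\|\GG_{r,s}[\eta]-\E_r[\eta]\|\le C(1+|x|+\|\eta\|_4)\sqrt{s-r},\label{short}\\
\|\GG_{r,s}[\psi(X_s)]-\psi(X_r)\|\le C(1+|x|)\sqrt{s-r}.\label{short2}
\end{gather}
\end{proposition}
\begin{proof}
Regard $(v,w)$ as one control. Everything up to \eqref{incr} is then standard; see \cite[Theorems 5, 7 and 17]{HJ}. By \eqref{cond}, the left side of \eqref{short} is at most
\[
C\Big\|\int_r^s(1+|X_\tau|+|Y_\tau|+|Z_\tau|)d\tau\Big\|.
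\]
The Cauchy--Schwarz inequality in time and \eqref{apriori} give \eqref{short}. Finally, \eqref{short2} follows from \eqref{incr} and \eqref{short}.
\end{proof}

The payoff guaranteed by $v\in\U^t$ and the value function are
\begin{equation}\label{value}
\T^v_{t,s}\psi(x)=\inf_{w\in\W^t}J_{t,s}(x;v,w;\psi),\qquad u(t,x)=\sup_{v\in\U^t}\T_{t,T}^v\Phi(x).
\end{equation}
By Proposition \ref{est},
\begin{equation}\label{Tlip}
|\T^v_{t,s}\psi|_1\le C,\qquad|u(t,\cdot)|_1\le C,\qquad|\T^v_{t,s}\psi-\T^{v'}_{t,s}\psi|\le C\|v-v'\|_M.
\end{equation}

\begin{lemma}\label{random}
Let $t\le s\le s'$ and $\xi\in\LL_s^t$. Suppose that $v=\sum_j1_{A_j}v^j$ on $[s,s')$, where $(A_j)$ is a $[t,s]$-partition and $v^j\in\U^s$. Put $\Theta=\sum_j1_{A_j}\T^{v^j}_{s,s'}\psi(\xi)$.

$\rm(i)$ $J_{s,s'}(\xi;v,w;\psi)\ge\Theta$ for every $w\in\W$.

$\rm(ii)$ For $\varepsilon>0$ and $w^0\in\W^t$ there is $w\in\W^t$, equal to $w^0$ on $[t,s)$, such that $\|J_{s,s'}(\xi;v,w;\psi)-\Theta\|\le\varepsilon$.
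\end{lemma}
\begin{proof}
Suppose first that $\xi$ is simple and that $w$ splits at $s$. After passing to a common refinement, $\xi=x_j$ and $w=w^j\in\W^s$ on $A_j$. Multiply \eqref{lip} by $1_{A_j}$ and move this factor inside $\E_s$. This gives
\begin{equation}\label{local}
J_{s,s'}(\xi;v,w;\psi)=\sum_j1_{A_j}J_{s,s'}(x_j;v^j,w^j;\psi)\ge\Theta.
\end{equation}
Now (i) follows from Lemma \ref{dense}, \eqref{lip} and \eqref{Tlip}.

These estimates are uniform in $w$, so in (ii) we may again take $\xi\in\LL_s^t$ simple, with $\xi=x_j$ on $A_j$. Choose $w^j\in\W^s$ within $\varepsilon$ of the infimum defining $\T^{v^j}_{s,s'}\psi(x_j)$. Continue $w^0$ after time $s$ by $\sum_j1_{A_j}w^j$, and use the identity in \eqref{local}.
\end{proof}

Allowing the controls to depend on the path before $t$ does not change the value.

\begin{proposition}\label{determ}
Call a random variable $\zeta$ guaranteed if there is $v\in\U$ such that $\zeta\le Y_t^{t,x;v,w}$ q.s. for every $w\in\W$. The constant $u(t,x)$ is the least q.s. upper bound of the guaranteed variables. In this sense
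\[
u(t,x)=\operatorname*{ess\,sup}_{v\in\U}\ \operatorname*{ess\,inf}_{w\in\W}\ Y_t^{t,x;v,w}.
\]
\end{proposition}
\begin{proof}
By Lemma \ref{random}(i), the constant $\T^v_{t,T}\Phi(x)$ is guaranteed for every $v\in\U^t$. So every upper bound is at least $u(t,x)$. Conversely, approximate a given $v\in\U$ by controls that split at $t$. Lemma \ref{random}(ii) and \eqref{lip} give $w^k\in\W$ with $\|(Y_t^{t,x;v,w^k}-u(t,x))^+\|\to0$. Along a subsequence the convergence holds q.s. Hence every guaranteed variable is at most $u(t,x)$.
\end{proof}

In Lemma \ref{random}(ii) the minimizer pastes controls according to the state. The maximizer cannot do the same, because the state depends on $w$, which is chosen after $v$. The next two lemmas provide one partition that works for every $w$.

\begin{lemma}\label{signal}
Let $G$ be nonlinear. For all $r<s$, $N\ge1$ and $\varepsilon>0$ there is an $[r,s]$-partition $(A_j)_{j\le N}$ such that
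\begin{equation}\label{sig}
\Big|\E\Big[\sum_{j=1}^Ny_j1_{A_j}\Big]-\max_jy_j\Big|\le\varepsilon\max_j|y_j|\qquad\text{for all }y\in\R^N.
\end{equation}
For any uncertain direction $e$, the sets $A_j$ can be chosen to depend only on finitely many increments of $\langle e,B\rangle$.
\end{lemma}
\begin{proof}
Take $S\in\mathbb S_d$ with $G(S)+G(-S)>0$, for instance $S=ee^T$. Put
\[
Q=\frac{\tr\big(S(\langle B\rangle_s-\langle B\rangle_r)\big)}{s-r}\in\LL_s^r.
\]
Let $q$ lie in the nondegenerate interval $[-2G(-S),2G(S)]$. By positive homogeneity, $pq\le2G(pS)$ for every $p\in\R$. Set $D_\tau=\tr(S(\langle B\rangle_\tau-\langle B\rangle_r))-q(\tau-r)$ and $\eta_\tau=-2D_\tau S$. Since $D$ is continuous and of finite variation,
\[
-D_s^2=-\int_r^s2D_\tau dD_\tau\ge\int_r^s\tr(\eta_\tau d\langle B\rangle_\tau)-\int_r^s2G(\eta_\tau)d\tau.
\]
By \eqref{mart} we obtain $\E[-(Q-q)^2]=0$.

Choose distinct $q_1,\dots,q_N$ in this interval. Choose $\rho>0$ and a partition of $\R$ into intervals $I_j\supset(q_j-\rho,q_j+\rho)$. Take a simple $Q'\in\LL_s^r$ with $4\|Q-Q'\|^2\le\varepsilon\rho^2$, and put $A_j=\{Q'\in I_j\}$. Then
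\[
1_{A_j^c}\le2\rho^{-2}\big((Q-q_j)^2+(Q-Q')^2\big),
\]
and therefore
\[
\E[-1_{A_j^c}]\ge2\rho^{-2}\big(\E[-(Q-q_j)^2]-\|Q-Q'\|^2\big)\ge-\varepsilon/2.
\]
For each $j$ we have $y_j-2\max_i|y_i|\,1_{A_j^c}\le\sum_iy_i1_{A_i}\le\max_iy_i$. This proves \eqref{sig}.

If $S=ee^T$, then $(s-r)Q$ is the limit in $\|\cdot\|$ of sums of squared increments of $\langle e,B\rangle$. By Lemma \ref{ind}, $Q'$ can be taken to be a step function of these increments.
\end{proof}

\begin{lemma}\label{key}
Let $r=s-\varepsilon^2\ge t$, and let $(A_j)_{j\le N}$ be an $[r,s]$-partition satisfying \eqref{sig}. Let $|\psi_j|_1\le M$ for all $j$, and put $\psi=\max_j\psi_j$. Then for all $x\in\R^n$, $v\in\U^t$ and $w\in\W^t$,
\[
\Big|\GG^{t,x;v,w}_{t,s}\Big[\sum_j1_{A_j}\psi_j(X_s)\Big]-\GG^{t,x;v,w}_{t,s}[\psi(X_s)]\Big|\le C(1+|x|)\varepsilon.
\]
The constant depends on $M$, but not on $N$, $v$ or $w$.
\end{lemma}
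\begin{proof}
Put $\eta=\sum_j1_{A_j}\psi_j(X_s)$ and $\eta'=\sum_j1_{A_j}\psi_j(X_r)$. The sets $A_j$ are disjoint, so $|\eta|\le M(1+|X_s|)$ and $|\eta-\eta'|\le M|X_s-X_r|$. By \eqref{incr} and \eqref{short},
\[
\|\GG_{r,s}[\eta]-\E_r[\eta']\|\le C(1+|x|)\varepsilon.
\]
By \eqref{indep} and \eqref{sig}, $|\E_r[\eta']-\psi(X_r)|\le\varepsilon M(1+|X_r|)$. Together with \eqref{short2} this gives
\[
\|\GG_{r,s}[\eta]-\GG_{r,s}[\psi(X_s)]\|\le C(1+|x|)\varepsilon.
\]
Apply $\GG_{t,r}$ and use \eqref{flow}.
\end{proof}

We can now prove the dynamic programming principle.

\begin{theorem}\label{dpp}
Assume $\rm(H1)$--$\rm(H3)$. For $0\le t\le s\le T$ and $x\in\R^n$,
\begin{equation}\label{DPP}
u(t,x)=\sup_{v\in\U^t}\ \inf_{w\in\W^t}\ \GG_{t,s}^{t,x;v,w}\big[u(s,X_s^{t,x;v,w})\big].
\end{equation}
\end{theorem}
\begin{proof}
We may suppose $t<s<T$. Denote the right side by $I$. In this proof constants may depend on $x$.

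\emph{Step 1: $u(t,x)\le I$.} This step does not use (H3). By Lemma \ref{dense} and \eqref{Tlip}, it suffices to bound $\T^v_{t,T}\Phi(x)$ when $v\in\U^t$ splits at $s$. Given $w^0\in\W^t$, apply Lemma \ref{random}(ii) with $\xi=X_s^{t,x;v,w^0}$, $s'=T$ and $\psi=\Phi$. Here $\Theta\le u(s,\xi)$. By monotonicity and \eqref{flow}, the resulting $w$ satisfies
\[
\T^v_{t,T}\Phi(x)\le Y_t^{t,x;v,w}\le\GG_{t,s}^{t,x;v,w^0}[u(s,\xi)]+C\varepsilon.
\]
Let $\varepsilon\to0$ and take the infimum over $w^0$.

\emph{Step 2: $u(t,x)\ge I$.} Fix $v^0\in\U^t$ and $0<\varepsilon<\sqrt{s-t}$. There are $v^1,\dots,v^N\in\U^s$ such that the functions $\psi_j=\T^{v^j}_{s,T}\Phi$ and $\psi=\max_j\psi_j$ satisfy
\begin{equation}\label{net}
0\le u(s,y)-\psi(y)\le\varepsilon(1+|y|^2),\qquad y\in\R^n.
\end{equation}
Indeed, by \eqref{Tlip} this holds outside a large ball for any choice. Inside the ball we use nearly optimal controls at the points of a fine finite net.

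We claim that there is a $[t,s]$-partition $(A_j)_{j\le N}$ such that, for all $w\in\W^t$,
\begin{equation}\label{claim}
\GG^{t,x;v^0,w}_{t,s}\Big[\sum_j1_{A_j}\psi_j(X_s)\Big]\ge\GG^{t,x;v^0,w}_{t,s}[\psi(X_s)]-C\varepsilon.
\end{equation}
If $G$ is nonlinear, this follows from Lemmas \ref{signal} and \ref{key}. If $V$ is a point, we can take $N=1$. If $W$ is a point, $X_s$ is determined by $v^0$. In that case choose a simple $\xi\in\LL_s^t$ with $\|\xi-X_s\|\le\varepsilon$, and let $A_j$ be the set on which $j$ is the first index maximizing $\psi_j(\xi)$.

Define $v=v^0$ on $[t,s)$ and $v=\sum_j1_{A_j}v^j$ on $[s,T]$. Then $v\in\U^t$. For every $w\in\W^t$, Lemma \ref{random}(i), \eqref{claim} and \eqref{net} give
\[
Y_t^{t,x;v,w}\ge\GG^{t,x;v^0,w}_{t,s}\Big[\sum_j1_{A_j}\psi_j(X_s)\Big]\ge\GG^{t,x;v^0,w}_{t,s}[u(s,X_s)]-C\varepsilon.
\]
The control $v$ does not depend on $w$, so we may take the infimum over $w$ on both sides. Then let $\varepsilon\to0$ and take the supremum over $v^0$.
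\end{proof}

\begin{remark}\label{grid}
Fix a grid $t_0<\dots<t_N=T$ and a finite set $V'\subset V$. Restrict the maximizer to $V'$-valued step controls on this grid, both in \eqref{value} and in \eqref{DPP}. Then \eqref{DPP} still holds when $t,s$ are grid points. Indeed, the approximation in Step 1 stays in this class by Lemma \ref{dense}(ii), and so does the pasted control in Step 2.
\end{remark}

\begin{proposition}\label{holder}
Under $\rm(H1)$--$\rm(H3)$, $|u(t,x)-u(s,x)|\le C(1+|x|)|s-t|^{1/2}$.
\end{proposition}
\begin{proof}
Insert \eqref{short2}, with $r=t$ and $\psi=u(s,\cdot)$, into \eqref{DPP}.
\end{proof}

The partitions of Lemma \ref{signal} do not depend on the data. This leads to a sequence of controls that serves all problems at once. Fix $t<T$, an uncertain direction $e$ and a dense sequence $(a_j)$ in $V$. For $N=2^k$ put
\[
t_i=t+i(T-t)/N,\qquad\varepsilon_k=N^{-2}\sqrt{T-t}.
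\]
For $1\le i<N$ let $(A_j^i)_{j\le N}$ be the partition given by Lemma \ref{signal} on $[t_i-\varepsilon_k^2,t_i]$, with accuracy $\varepsilon_k$ and direction $e$. Define
\begin{equation}\label{vk}
v^{(k)}=a_11_{[t_0,t_1)}+\sum_{i=1}^{N-1}\sum_{j=1}^Na_j1_{A_j^i}1_{[t_i,t_{i+1})}\in\U^t.
\end{equation}
This control is a function of finitely many increments of $\langle e,B\rangle$. Its construction does not involve $W$, the data or the initial state.

\begin{theorem}\label{univ}
Let $G$ be nonlinear. For every compact $W$ and all data satisfying $\rm(H1)$--$\rm(H2)$,
\[
\lim_{k\to\infty}\ \inf_{w\in\W^t}Y_t^{t,x;v^{(k)},w}=u(t,x),\qquad\text{locally uniformly in }x.
\]
\end{theorem}
\begin{proof}
Let $u^k(t_i,\cdot)$ be the value for the class of Remark \ref{grid} with $V'=\{a_1,\dots,a_N\}$. At time $t$ these classes increase with $k$. Their union is dense in $\U^t$, since the jumps of a simple control can be postponed to grid points and its values replaced by nearby $a_j$. By \eqref{Tlip}, $u^k(t,\cdot)\to u(t,\cdot)$ locally uniformly.

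A control of this class starting at $t_i$ is constant on $[t_i,t_{i+1})$. Hence Remark \ref{grid} gives
\begin{equation}\label{onestep}
u^k(t_i,\cdot)=\max_{j\le N}\psi_j^i,\qquad\psi_j^i=\T^{a_j}_{t_i,t_{i+1}}u^k(t_{i+1},\cdot).
\end{equation}
Since $u^k(t_i,\cdot)$ is a supremum of functions $\T^v_{t_i,T}\Phi$, the norms $|u^k(t_i,\cdot)|_1$ are bounded uniformly in $i,k$. By \eqref{Tlip}, so are the norms $|\psi_j^i|_1$.

Fix $w\in\W^t$, use the controls $(v^{(k)},w)$, and put $m_i=\GG_{t,t_i}[u^k(t_i,X_{t_i})]$. For $1\le i<N$, Lemmas \ref{random}(i) and \ref{key} yield
\[
m_{i+1}\ge\GG_{t,t_i}\Big[\sum_j1_{A_j^i}\psi_j^i(X_{t_i})\Big]\ge m_i-C(1+|x|)\varepsilon_k.
\]
By \eqref{short2} and \eqref{onestep}, both $m_1$ and $u^k(t,x)$ are within $C(1+|x|)N^{-1/2}$ of $u^k(t_1,x)$. Therefore
\[
Y_t^{t,x;v^{(k)},w}=m_N\ge u^k(t,x)-C(1+|x|)N^{-1/2},
\]
uniformly in $w$. The infimum of the left side over $w$ is at most $u(t,x)$, and the theorem follows.
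\end{proof}

\section{Value Function and Viscosity Solution of the Isaacs Equation}
We consider the equation
\begin{equation}\label{pde}
\partial_tu+\max_{v\in V}\min_{w\in W}F(t,x,u,D_xu,D_x^2u,v,w)=0,\qquad u(T,\cdot)=\Phi,
\end{equation}
where
\begin{align*}
F(t,x,y,p,R,v,w)&=G(H)+\langle b,p\rangle+f(t,x,y,\sigma^Tp,v,w),\\
H_{ij}&=(\sigma^TR\sigma)_{ij}+2\langle h_{ij},p\rangle+2g_{ij}(t,x,y,\sigma^Tp,v,w),
\end{align*}
and $b,h,\sigma$ are evaluated at $(t,x,v,w)$. \emph{Isaacs' condition} means that the maximum and the minimum of $F$ commute. It is not assumed in this section.

\begin{definition}
A function $u\in C([0,T]\times\R^n)$ is a viscosity subsolution (supersolution) of \eqref{pde} if $u(T,\cdot)\le\Phi$ $(\ge\Phi)$ and the following holds. Whenever $\varphi$ is smooth and $u-\varphi$ has a local maximum (minimum) equal to zero at a point of $(0,T)\times\R^n$, the differential expression in \eqref{pde}, computed for $\varphi$, is nonnegative (nonpositive) at that point. A viscosity solution has both properties.
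\end{definition}

\begin{theorem}\label{visc}
Under $\rm(H1)$--$\rm(H3)$, the function $u$ in \eqref{value} is the unique viscosity solution of \eqref{pde} with polynomial growth.
\end{theorem}

The proof rests on two lemmas. Fix $(t,x)$ with $t<T$, and a smooth $\varphi$ whose derivatives of all positive orders are bounded. Put
\begin{gather*}
\Lambda(s,y,v,w)=\partial_t\varphi(s,y)+F(s,y,\varphi(s,y),D_x\varphi(s,y),D_x^2\varphi(s,y),v,w),\\
c=\max_{v\in V}\min_{w\in W}\Lambda(t,x,v,w).
\end{gather*}

\begin{lemma}\label{gen}
As $\delta\downarrow0$,
\[
\sup_{v\in\U^t}\T^v_{t,t+\delta}[\varphi(t+\delta,\cdot)](x)=\varphi(t,x)+c\delta+o(\delta).
\]
\end{lemma}
\begin{proof}
Let $v\in\U^t$ and $w\in\W^t$. For $s\in[t,t+\delta]$ write
\[
\Lambda_s=\Lambda(s,X_s,v_s,w_s),\qquad\lambda_s=\Lambda(t,x,v_s,w_s),\qquad\theta_s=c\delta-\int_t^s\lambda_rdr.
\]
Let $H_s$ be the matrix $H$ computed for $\varphi$ at $(s,X_s,v_s,w_s)$. By It\^o's formula, the processes
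\begin{gather*}
Y_s'=\varphi(s,X_s)+\theta_s,\qquad Z_s'=\sigma^TD_x\varphi(s,X_s),\\
K_s'=\frac12\int_t^s\tr(H_rd\langle B\rangle_r)-\int_t^sG(H_r)dr
\end{gather*}
solve the $G$-BSDE with generators
\[
f(s,X_s,y-\theta_s,z,v_s,w_s)-\Lambda_s+\lambda_s,\qquad g(s,X_s,y-\theta_s,z,v_s,w_s).
\]
Here $K'$ is a decreasing $G$-martingale by \eqref{mart}.

We have $|\theta_s|\le C\delta$. The function $\Lambda$ is continuous and grows at most quadratically in $y$. So for each $\varepsilon>0$,
\[
|\Lambda_s-\lambda_s|\le\varepsilon+C_\varepsilon(s-t+|X_s-x|^2).
\]
By \eqref{stab} and \eqref{incr}, uniformly in $(v,w)$,
\begin{equation}\label{expand}
\GG_{t,t+\delta}\big[\varphi(t+\delta,X_{t+\delta})+\theta_{t+\delta}\big]=\varphi(t,x)+c\delta+o(\delta).
\end{equation}

If $v$ is a constant attaining the maximum in $c$, then $\theta_{t+\delta}\le0$ for every $w$. Monotonicity and \eqref{expand} give the lower bound. For the upper bound it suffices, by \eqref{Tlip}, to consider simple $v$. Let $\iota(a)$ minimize $\Lambda(t,x,a,\cdot)$ over $W$. The process $w=\iota(v)$ is simple, hence admissible, and it makes $\theta_{t+\delta}\ge0$. Monotonicity and \eqref{expand} finish the proof.
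\end{proof}

\begin{lemma}\label{comp}
Let $u_1$ be a subsolution and $u_2$ a supersolution of \eqref{pde}, both with polynomial growth. Then $u_1\le u_2$.
\end{lemma}
\begin{proof}
This is the usual doubling argument \cite{CIL}. Let $\mu$ be a Lipschitz constant of $F$ in $y$. Put $\Pi(t,x)=e^{\lambda(T-t)}(1+|x|^2)^l$, where $2l$ exceeds the growth orders of $u_1,u_2$. Suppose that $u_1>u_2$ somewhere. For small $\varepsilon>0$, the maximum of
\[
e^{\mu t}\big(u_1(t,x)-u_2(t,x')\big)-\frac\alpha2|x-x'|^2-\varepsilon\Big(\Pi(t,x)+\Pi(t,x')+\frac1t\Big)
\]
has a positive lower bound independent of $\alpha$. As $\alpha\to\infty$, the maximum points stay in a compact set, $\alpha|x-x'|^2\to0$, and eventually $0<t<T$.

Apply \cite[Theorem 8.3]{CIL} to $e^{\mu t}u_1-\varepsilon\Pi$ and $e^{\mu t}u_2+\varepsilon\Pi$. It gives semijets with common gradient $\alpha(x-x')$, and with matrices $R,R'$ such that
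\[
\sigma^TR\sigma-\sigma'^TR'\sigma'\le3\alpha(\sigma-\sigma')^T(\sigma-\sigma')\qquad\text{for all }\sigma,\sigma'\in\R^{n\times d}.
\]
Subtract the two viscosity inequalities, and bound the difference of the max--min terms by the largest difference over $(v,w)$. The weight $e^{\mu t}$ absorbs the dependence on $y$. By $G(S)-G(S')\le G(S-S')$, (H2) and the linear growth of $b,h,\sigma$, we obtain
\[
(\lambda-C)\,\varepsilon\big(\Pi(t,x)+\Pi(t,x')\big)\le C\big(\alpha|x-x'|^2+|x-x'|\big),
\]
with $C$ independent of $\lambda,\varepsilon,\alpha$. For $\lambda=C+1$ this is impossible as $\alpha\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{visc}]
By \eqref{Tlip} and Proposition \ref{holder}, $u$ is continuous and has linear growth. Clearly $u(T,\cdot)=\Phi$. Let $\varphi$ touch $u$ from above near $(t,x)$. Using a cutoff, join $\varphi$ to a large multiple of $(1+|y|^2)^{1/2}$. We may thus assume that $\varphi\ge u$ everywhere and that Lemma \ref{gen} applies. By Theorem \ref{dpp} and monotonicity,
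\[
\varphi(t,x)=u(t,x)\le\varphi(t,x)+c\delta+o(\delta).
\]
Hence $c\ge0$, which is the subsolution inequality. A test function from below gives $c\le0$ in the same way. Uniqueness follows from Lemma \ref{comp}.
\end{proof}

\begin{remark}
Let $\Gamma=\{\mathrm{diag}(I_{d-1},a):1\le a\le1+\varepsilon\}$ with $\varepsilon>0$. Suppose that $h=0$, $g=0$, that the last column of $\sigma$ vanishes, and that $f$ does not depend on $z_d$. Then \eqref{pde} is the classical lower Isaacs equation. So $u$ equals the lower value of \cite{FS,BL}, which is defined there through nonanticipative strategies. The last coordinate of $B$ enters neither the dynamics nor the payoff. It is used only by the controls.
\end{remark}

\section{Necessity of the Conditions}
Define the min--max value
\[
\bar u(t,x)=\inf_{w\in\W^t}\sup_{v\in\U^t}Y_t^{t,x;v,w}.
\]
Its DPP and its equation are \eqref{DPP} and \eqref{pde} with the two optimizations interchanged.

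In all the examples below $n=1$, $h=0$, $f=0$, $g=0$ and $\Phi=\cos$, so that $Y_0=\E[\cos X_T]$. Let $\phi_1,\phi_2\ge0$ be continuous functions with integral one, supported in $[0,T/2]$ and $[T/2,T]$ respectively. If $V$ has at least two points, fix a Lipschitz map $\alpha:V\to[0,2\pi]$ attaining $0$ and $2\pi$. Fix $\beta$ on $W$ in the same way. Deterministic controls with one jump give to $\int_0^T\phi_i\alpha(v)ds$ and $\int_0^T\phi_i\beta(w)ds$ any prescribed values in $[0,2\pi]$.

In these examples constants satisfy the differential equation. By Lemma \ref{comp} on $[0,T/2]$, whose proof applies to either order of optimization, a bounded viscosity solution which is constant at time $T/2$ equals that constant at time $0$. The DPP has the same consequence.

\begin{theorem}\label{sharp}
Suppose that $V$ and $W$ each have at least two points.

$\rm(i)$ If $G$ is linear, there are data for which $u$ neither satisfies \eqref{DPP} nor solves \eqref{pde}. Thus $\rm(H3)$ is necessary for Theorems \ref{dpp} and \ref{visc} to hold for all data.

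$\rm(ii)$ For every $G$ there are data for which $\bar u$ satisfies neither its DPP nor its equation.

In both cases the data satisfy Isaacs' condition.
\end{theorem}
\begin{proof}
(i) Take
\begin{equation}\label{ex}
dX_s=\big(\phi_1(s)\beta(w_s)+\phi_2(s)\alpha(v_s)\big)ds.
\end{equation}
Then $u(T/2,\cdot)=1$. Given $v$, put $\zeta=\int_0^T\phi_2\alpha(v)ds$. The minimizer can make $\int_0^T\phi_1\beta(w)ds$ equal to $0$ or to $\pi$. Hence
\begin{equation}\label{odd}
2\,\T^v_{0,T}\Phi(x)\le\E[\cos(x+\zeta)]+\E[-\cos(x+\zeta)].
\end{equation}
For linear $G$ the right side vanishes. So $u(0,x)\le0$.

(ii) Take $dX_s=(\phi_1(s)\alpha(v_s)+\phi_2(s)\beta(w_s))ds$. Then $\bar u(T/2,\cdot)=-1$. Given $w$, put $\zeta=\int_0^T\phi_2\beta(w)ds$. The maximizer can obtain either of the numbers $\E[\pm\cos(x+\zeta)]$. Their sum is nonnegative by sublinearity. So $\bar u(0,x)\ge0$.

In both examples $F$ is the sum of a function of $v$ and a function of $w$, so Isaacs' condition holds.
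\end{proof}

By Theorem \ref{dpp}, example \eqref{ex} has $u(0,x)=1$ for every nonlinear $G$. The max--min value is therefore discontinuous in $G$ at each linear $G$.

We next restrict the information of the maximizer. Let $O$ be a matrix with $d$ columns. Let $\U_O^t$ consist of the controls in $\U^t$ that have a version progressively measurable for the filtration generated by $O(B_s-B_t)$, $s\ge t$. Define $u_O$ and its DPP by replacing $\U^t$ with $\U_O^t$ in \eqref{value} and \eqref{DPP}.

\begin{theorem}\label{obs}
Let $V$ have at least two points. The function $u_O$ satisfies its DPP for all data if and only if one of the following holds:

$\rm(a)$ the set $\{O\gamma O^T:\gamma\in\Gamma\}$ has more than one element;

$\rm(b)$ $O$ is injective and $W$ is a point.

In either case $u_O=u$.
\end{theorem}
\begin{proof}
In case (b), $\U_O^t=\U^t$ and Theorem \ref{dpp} applies. In case (a), the range of $O^T$ contains an uncertain direction, so the controls \eqref{vk} can be chosen in $\U_O^t$. Theorem \ref{univ} gives $u_O=u$. The same theorem on $[t,s]$, with terminal function $u(s,\cdot)$, shows that the supremum in \eqref{DPP} can be restricted to $\U_O^t$.

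Suppose that (a) fails. By L\'evy's theorem, $OB$ is a possibly degenerate Brownian motion with the same law under all $P\in\mathcal P$. If $W$ has at least two points, use \eqref{ex}. For $v\in\U_O^0$ the variable $\zeta$ is a functional of $OB$, so the right side of \eqref{odd} vanishes. Thus $u_O(0,x)\le0$, while $u_O(T/2,\cdot)=1$.

It remains to treat the case in which (a) fails and $Oe=0$ for a unit vector $e$. Take
\[
dX_s=\lambda\phi_1(s)\langle e,dB_s\rangle+\phi_2(s)\alpha(v_s)ds,\qquad\lambda>0.
\]
Again $u_O(T/2,\cdot)=1$. Starting from $(0,0)$ with $v\in\U_O^0$, we have $X_T=\lambda M+\zeta$, where $M=\int_0^T\phi_1\langle e,dB\rangle$ and $\zeta$ is a functional of $OB$. Fix $P\in\mathcal P$. Every square integrable functional of $OB$ has the form $m+\int_0^T\langle O^T\theta_s,dB_s\rangle$ with $m\in\R$. Since $e$ is orthogonal to the range of $O^T$, It\^o's isometry shows that its $L^2(P)$ distance from $M$ is at least
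\[
c_0=\underline\sigma\Big(\int_0^T\phi_1^2ds\Big)^{1/2}.
\]
Use $2-2\cos(a+a')\ge(\sin a+\sin a')^2$ and $|\sin a-a|\le|a|^3/6$. For small $\lambda$, independent of $P$ and $v$,
\[
E_P[2-2\cos X_T]^{1/2}\ge\lambda c_0-\tfrac16\lambda^3\|M\|_6^3\ge\tfrac12\lambda c_0.
\]
Hence $u_O(0,0)\le1-\lambda^2c_0^2/8<1$, and the DPP fails.
\end{proof}

\section{Open-Loop Games under Nonlinear Expectations}
Under a $G$-expectation only the max--min order behaves well. Both orders can do so if sublinearity is given up. Let $\tilde G:\mathbb S_d\to\R$ be positively homogeneous, with
\[
\tilde G(S)-\tilde G(S')\le G(S-S').
\]
The $\tilde G$-expectation $\tilde E_t$ is built from the equation $\partial_t\varphi=\tilde G(D^2\varphi)$ in the same way as $\E_t$; see \cite{Peng,HJL}. It acts on $L_G^1$. It is monotone, positively homogeneous and time consistent, and it commutes with the addition of variables known at time $t$. It satisfies
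\begin{equation}\label{dom}
\tilde E_t[\xi]-\tilde E_t[\xi']\le\E_t[\xi-\xi'],
\end{equation}
and \eqref{indep} and \eqref{mart} hold with $(\tilde E,\tilde G)$ in place of $(\E,G)$.

In this section the data satisfy (H1)--(H2), and \emph{$f,g$ do not depend on $z$}. Following \cite{HJL}, we define the payoff and the backward semigroup by
\begin{equation}\label{tbsde}
Y_r=\tilde E_r\Big[\xi+\int_r^sf\,d\tau+\int_r^s\tr(g\,d\langle B\rangle_\tau)\Big],
\end{equation}
where $f,g$ are evaluated at $(\tau,X_\tau,Y_\tau,v_\tau,w_\tau)$. This equation has a unique solution, which is nondecreasing in $\xi$ \cite{HJL}. The state equation and the controls are unchanged. The values $u,\bar u$ are defined as before, and $G$ is replaced by $\tilde G$ in $F$.

\begin{theorem}\label{game}
Let $V$ and $W$ each have at least two points, and put $\kappa(S)=\tilde G(S)+\tilde G(-S)$.

$\rm(i)$ The function $u$ satisfies its DPP for all data if and only if $\kappa$ takes a positive value. In that case it is the unique viscosity solution of polynomial growth of its equation.

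$\rm(ii)$ The same holds for $\bar u$, with ``negative'' in place of ``positive''.

$\rm(iii)$ One has $u=\bar u$ for all data satisfying Isaacs' condition if and only if $\kappa$ takes both signs.
\end{theorem}
\begin{proof}
We keep $\E$ in all norms and on the right sides of \eqref{stab} and \eqref{lip}. By \eqref{dom} and Gronwall's inequality, solutions of \eqref{tbsde} satisfy \eqref{stab}, and \eqref{apriori} without $Z$. If $\xi\in\LL_s^t$, the initial state is deterministic and the controls lie in $\U^t,\W^t$, then Picard iteration gives $Y_r\in\LL_r^t$. So $Y_t$ is constant. Equation \eqref{tbsde} takes the place of \eqref{cond}. Consequently Proposition \ref{est} holds with $\tilde E_r$ in \eqref{short}. Lemma \ref{random} and Step 1 of Theorem \ref{dpp} follow without change.

Suppose that $\kappa(S)>0$. The proof of \eqref{sig} uses only this inequality, positive homogeneity, monotonicity, \eqref{mart} and \eqref{dom}. So \eqref{sig} holds for $\tilde E$. Lemma \ref{key} and Step 2 of Theorem \ref{dpp} follow, with $\tilde E_r[\eta']$ in place of $\E_r[\eta']$. In Lemma \ref{gen}, define $K'$ with $\tilde G$. By \eqref{mart}, the increments of $\int Z'dB+K'$ have zero conditional $\tilde G$-expectation. Hence $Y'$ solves \eqref{tbsde} with the same perturbed generators, and \eqref{expand} holds. Lemma \ref{comp} uses only $\tilde G(S)-\tilde G(S')\le G(S-S')$. This proves the DPP and the viscosity characterization in (i).

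Put $G^*(S)=-\tilde G(-S)$. This function is also positively homogeneous and dominated by $G$, and its expectation is $E^*[\xi]=-\tilde E[-\xi]$. If $\kappa\le0$, then $\tilde G\le G^*$. The comparison principle for the defining parabolic equations gives $\tilde E\le E^*$, first for cylinder functions and then on $L_G^1$. That is, $\tilde E[\xi]+\tilde E[-\xi]\le0$. In example \eqref{ex}, inequality \eqref{odd} for $\tilde E$ gives $u(0,x)\le0$, whereas $u(T/2,\cdot)=1$. This completes (i).

Replacing $Y$ by $-Y$ exchanges the two players, replaces $\tilde G$ by $G^*$, and changes the sign of $\kappa$. So (ii) follows from (i).

If $\kappa$ takes both signs and Isaacs' condition holds, then $u$ and $\bar u$ solve the same equation, and they coincide by uniqueness. If $\kappa\le0$, consider \eqref{ex} again. There $u(0,x)\le0$ and $\bar u(T/2,\cdot)=1$. Step 1 of Theorem \ref{dpp}, which needs no condition on $\kappa$, gives after the change of sign
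\[
\bar u(0,x)\ge\inf_w\sup_v\tilde E[\bar u(T/2,X_{T/2})]=1.
\]
So $u\ne\bar u$. The case $\kappa\ge0$ is symmetric.
\end{proof}

For instance, in dimension two the function $\tilde G(S)=\frac12\tr S+\varepsilon(|S_{11}|-|S_{22}|)$, with $0<\varepsilon<\frac12$, satisfies the condition in (iii). It is dominated by the non-degenerate function $G(S)=\frac12\tr S+\varepsilon(|S_{11}|+|S_{22}|)$.

\end{document}
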